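# Local Optimality of M-Convex Functions on Jump Systems under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murota proved that a point minimizes an M-convex function on a constant-parity jump system, subject to a prescribed component sum, if no feasible point within ℓ₁-distance four is better. We extend this criterion to arbitrary systems of linear equations with integer coefficients. For $m$ equations with coefficients of absolute value at most $\Delta$, the radius $(O(\sqrt m\,\Delta^3))^m\log(2\Delta)$ suffices, whatever the number of variables. For fixed $\Delta$ this is $m^{(1/2+o(1))m}$, and the exponent $1/2$ is best possible. Congruence constraints may be added, with a radius depending also on the group. When the sums over $m$ disjoint sets are prescribed, the best radius is exactly $4m$ if the sets cover the ground set, and $4m+2$ otherwise.

**Keywords:** jump system, discrete convex function, side constraint, local optimality, proximity

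## 1 Introduction

Apollonio and Sebő [2] showed that a degree sequence is optimal for the minsquare factor problem if it cannot be improved within ℓ₁-distance four. Murota [15] traced this fact to an exchange axiom. He introduced M-convex functions on constant-parity jump systems and proved the same criterion for all of them under the constraint $x(V)=k$.

Our aim is to remove the restriction on the constraint. A single weighted sum is already outside the scope of Murota's theorem, as are sums over several sets of coordinates.

Jump systems [3] include matroids, delta-matroids and the degree systems of graphs. M-convex functions on constant-parity jump systems are closed under aggregation and convolution [9], but they need not extend to convex functions. They do satisfy Jensen's inequality on each coset of $2\mathbf Z^V$. This was proved by Lassota and Ligthart [10] in the strongly base orderable case and by X. Liu [12] in general.

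Side constraints have been studied for several subclasses. For separable convex functions on a box, the Graver basis gives an optimality criterion [16], and its elements have ℓ₁-norm at most $(2m\Delta+1)^m$ [5]. Such arguments split the difference of two solutions into steps that can be taken independently. Strongly base orderable functions [8] admit such a splitting, but general matroids do not. Eisenbrand, Rohwedder and Węgrzycki [6] proved proximity bounds for the feasibility problem on matroid bases with $m$ equations, and asked for a version with costs. S. Liu, Oki and Xu [11] obtained sharp proximity for minimum-cost bases with labels in a group. Maggiar and Candogan [13] treat M-convex functions on base polyhedra, allowing a bounded violation of the equations.

The following results hold for every M-convex function on a constant-parity jump system.

1. Under integer equations $Ax=b$, global optimality is equivalent to local optimality within a radius that depends only on the set of distinct columns of $A$ (Theorem 4.1). For $m$ equations with coefficients bounded by $\Delta$, the radius is $(O(\sqrt m\,\Delta^3))^m\log(2\Delta)$. The theorem also allows congruences.
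2. For sums over $m$ disjoint sets, the radius is $4m$ if the sets cover $V$ and $4m+2$ otherwise. Both values are sharp (Theorem 4.4). Murota's criterion is the first case with $m=1$.
3. If the domain is finite and the problem is feasible, every vertex optimum of the convex relaxation has an optimal solution within the radius of Theorem 4.1 (Theorem 4.5).

For fixed $\Delta$, the growth $m^{(1/2+o(1))m}$ in the first result is optimal. For fixed $m$, our lower bound is $\Delta^m$, and we do not determine the exponent of $\Delta$.

Several ingredients have precedents. Grouping variables with equal columns is used in [6], [11], and bounds through subdeterminants go back to [4]. Doubled steps remove parity obstructions in [10], [12]. The main work here is to show that sufficiently many doubled steps can be repeated without increasing the function. On jump systems these steps have to be taken in pairs (see Example 3.1), and Section 6 shows how to pair them.

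## 2 Exchange Axiom and Operations

Let $V$ be a nonempty finite set and $\chi_v$ the unit vector of $v\in V$. We write $x(S)=\sum_{v\in S}x(v)$, and $\|x\|$ denotes the ℓ₁-norm. The smallest integer box containing $x,y\in\mathbf Z^V$ is $[x,y]$. An *$(x,y)$-increment* is a vector $s=\pm\chi_v$ with $x+s\in[x,y]$.

Following [15], a function $f:J\to\mathbf R$ on a nonempty set $J\subseteq\mathbf Z^V$ is *M-convex* if it has the following property.

**(M-EXC)** Given $x,y\in J$ and an $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies $x+s+t\in J$, $y-s-t\in J$ and
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

We put $f=+\infty$ outside $J$. The sets $J$ that occur are exactly the *constant-parity jump systems* [15, Lemma 2.1].

A separable convex function on such a set is M-convex. The minimizers of an M-convex function, if there are any, form a constant-parity jump system [15]. The axiom is plainly preserved by translation, sign changes of coordinates, addition of a linear function, restriction to a box meeting $J$, and insertion or deletion of a constant coordinate.

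We use two further known results.

**Theorem 2.1 (Kobayashi, Murota and Tanaka [9])** *Let $f$ and $f'$ be M-convex on subsets of $\mathbf Z^V$, and let $V_1,\dots,V_k$ partition $V$. The aggregation*
$$z\mapsto\inf\{f(x)\mid x(V_i)=z(i),\ i=1,\dots,k\}$$
*and the convolution $z\mapsto\inf_x\,(f(x)+f'(z-x))$ are M-convex on the sets where they are finite, provided that they do not take the value $-\infty$.*

**Theorem 2.2 (Murota [15, Theorem 4.1])** *Let $f:J\to\mathbf R$ be M-convex and $x\in J$. If some $y\in J$ satisfies $y(V)=x(V)$ and $f(y)<f(x)$, then such a $y$ exists with $\|y-x\|\le4$.*

Theorem 2.2 is needed only for Theorem 4.4, and only for finite $J$.

## 3 Unconstrained Minimization with Doubled Steps

In this section $U$ is a set of $N$ elements,
$$D=\{z\in\mathbf Z^U\mid z(U)\text{ is even}\},$$
and $F:D\to\mathbf R$ is M-convex. We call $z\in D$ *stable* if $z\ge0$ and $z$ minimizes $F$ on $D\cap[0,z]$. We shall bound the size of stable points in terms of the behavior of $F$ near the origin.

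We begin with a sensitivity property.

**Lemma 3.1**

*(1) Let $T\subseteq U$ and $p\in\mathbf Z_+^U$, with $p(u)\ge1$ for some $u\notin T$. For $\alpha\in\mathbf Z^T$ put*
$$B(\alpha)=\{z\in D\mid z|_T=\alpha,\ \ 0\le z(u)\le p(u)\ (u\notin T)\}.$$
*If $z$ minimizes $F$ on $B(\alpha)$, then for each $\beta\in\mathbf Z^T$ some minimizer $z'$ on $B(\beta)$ satisfies $\sum_{u\notin T}|z'(u)-z(u)|\le\|\beta-\alpha\|$.*

*(2) If $z$ is stable and $Q\subseteq U$, there is a stable $z'\le z$ that vanishes on $Q$ and satisfies $\sum_{u\notin Q}(z(u)-z'(u))\le z(Q)$.*

(Proof) (1) Every $B(\beta)$ is finite and nonempty, so by induction we may assume $\|\beta-\alpha\|=1$. Take a minimizer $y$ on $B(\beta)$. Apply (M-EXC) to $(z,y)$ with the increment $s$ supported in $T$. The resulting $t$ is supported outside $T$, so $z+s+t\in B(\beta)$ and $y-s-t\in B(\alpha)$. Since $F(y-s-t)\ge F(z)$, we get $F(z+s+t)\le F(y)$. Thus $z'=z+s+t$ works.

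(2) If $z$ vanishes outside $Q$, take $z'=0$. Otherwise apply (1) with $T=Q$, $p=z$ and $\beta=0$. ■

A *doubled step* is a vector $e_{uv}=2\chi_u+2\chi_v$ with $u,v\in U$, where $u=v$ is allowed. For $d,w\in D$ write $\partial_dF(w)=F(w+d)-F(w)$.

**Lemma 3.2** *Let $e=e_{uv}$. If $w,w'\in D$, and $w'-w$ is nonnegative and supported in $\{u,v\}$, then $\partial_eF(w)\le\partial_eF(w')$.*

(Proof) Put $d=\chi_u+\chi_v$. For any $z\in D$, apply (M-EXC) to $(z,\ z+2\chi_u+d)$ with $s=\chi_v$. Then necessarily $t=\chi_u$, and hence
$$\partial_dF(z)\le\partial_dF(z+2\chi_u).$$
The same holds with $2\chi_v$ in place of $2\chi_u$.

Consequently $\partial_eF(z)=\partial_dF(z)+\partial_dF(z+d)$ does not decrease when $2\chi_u$ or $2\chi_v$ is added to $z$. It does not decrease when $d$ is added either, because
$$\partial_eF(z+d)-\partial_eF(z)=\partial_dF(z+2\chi_u+2\chi_v)-\partial_dF(z)\ge0.$$
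Finally, $w'-w$ is a sum of copies of $2\chi_u$, $2\chi_v$ and $d$. ■

For a doubled step $e$ and a real number $t\ge0$, define
$$\sigma_e(t)=\max\{\partial_eF(w)\mid w\in D,\ w\ge0,\ \|w\|\le t\}.\tag{3.1}$$
This is the largest cost of the step $e$ at a nonnegative point of size at most $t$. It is nondecreasing in $t$.

**Lemma 3.3** *Let $e$ be a doubled step with support $S$, and let $t\ge0$. If a stable point $y$ supported in $S$ satisfies $y(u)\ge e(u)+t$ for all $u\in S$, then $\sigma_e(t)\le0$.*

(Proof) Take $w$ as in (3.1). Use Lemma 3.1 (1) with $T=U\setminus S$, $p=y$, $\alpha=0$ and $\beta=w|_T$. It gives a minimizer $y'$ on $B(\beta)$ with
$$y'(u)\ge y(u)-w(T)\ge e(u)+w(u)\qquad(u\in S).$$
Thus $y'-e\in B(\beta)$, and $y'-e-w$ is nonnegative and supported in $S$. Lemma 3.2 yields $\partial_eF(w)\le\partial_eF(y'-e)\le0$. ■

The next theorem plays the role of the scaling proximity theorem for base polyhedra [14]. The count in its proof is the one familiar from Karger's contraction algorithm [7].

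**Theorem 3.4** *Let $S\subseteq U$, and let numbers $\tau_u\ge0$ $(u\in S)$ satisfy $\sigma_{e_{uv}}(\tau_u+\tau_v)>0$ for all $u,v\in S$, including $u=v$. Then every stable point $y$ supported in $S$ satisfies*
$$\|y\|\le4N\sum_{u\in S}(\tau_u+1).$$

(Proof) The case $S=\emptyset$ is trivial. If $S=\{u\}$, Lemma 3.3 gives $y(u)\le2\tau_u+4$. For $k=|S|\ge2$ we prove by induction that
$$\|y\|\le4(k-1)\sum_{u\in S}(\tau_u+1).\tag{3.2}$$

Let $S=\{u,v\}$ with $y(u)\ge y(v)$. Lemma 3.3 gives $y(v)\le\tau_u+\tau_v+2$. Lemma 3.1 (2) with $Q=\{v\}$, followed by the case of one element, gives $y(u)-y(v)\le2\tau_u+4$. These two bounds imply (3.2).

Let $k\ge3$. For each $v\in S$, Lemma 3.1 (2) provides a stable $y^v$ supported in $S\setminus\{v\}$ with $\|y^v\|\ge\|y\|-2y(v)$. Summing over $v$ and using the induction hypothesis, we obtain
$$(k-2)\|y\|\le\sum_{v\in S}\|y^v\|\le4(k-2)(k-1)\sum_{u\in S}(\tau_u+1).\qquad■$$

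Theorem 3.4 needs information on all steps supported in $S$. One coordinate of a minimizer cannot be bounded from the steps involving that coordinate alone.

**Example 3.1** Fix an integer $T\ge1$ and write $\Sigma=z_1+z_2+z_3$. Let $J_0$ consist of the points $z\in\mathbf Z_+^4$ of even component sum with
$$z_i\le2T,\qquad 2z_i\le\Sigma+1\qquad(i=1,2,3).$$
It is a box restriction of the sum of three jump systems: the degree system of a triangle with unlimited parallel edges, the set $2\mathbf Z_+\chi_4$, and $\{0,\chi_1+\chi_4,\chi_2+\chi_4,\chi_3+\chi_4\}$. Hence it is a jump system [3].

Put $J=\{z\in J_0\mid\Sigma-z_4\le4T\}$. Given $x,y\in J$ and an increment $s$, we find an $(x+s,y)$-increment $t$ with $x+s+t\in J$. The one supplied by $J_0$ works unless $\Sigma-z_4=4T+1$ at $x+s$. In that case choose an increment that lowers $\Sigma-z_4$. The resulting point has $\Sigma\ge4T\ge2z_i$ for $i\le3$, so it belongs to $J$. Thus $J$ is a constant-parity jump system.

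The linear function $z_4-2\Sigma$ has the unique minimizer $(2T,2T,2T,2T)$ on $J$. Yet at the origin, every doubled step involving the fourth coordinate leaves $J$ or increases the function. ■

## 4 Minimization under Linear Constraints

Let $A\in\mathbf Z^{m\times V}$. Let $\ell:\mathbf Z^V\to\Gamma$ be a homomorphism to a finite abelian group of exponent $q$, with $q=1$ when there are no congruences. Put $\Phi(x)=(Ax,\ell(x))$. For an M-convex function $f:J\to\mathbf R$ we consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in J,\ \ Ax=b,\ \ \ell(x)=b'.\tag{4.1}$$

Let $\delta\ge1$ bound the absolute values of all square subdeterminants of $A$, and define
$$U=\{\pm\Phi(\chi_v)\mid v\in V\},\qquad N=|U|,\qquad\kappa=q(m+1)4^m\delta,$$
$$C=64N^2\kappa,\qquad R=4C\ln(2C).$$

**Theorem 4.1** *Let $f$ be an M-convex function on a constant-parity jump system. A feasible point $x$ of (4.1) is optimal if and only if $f(x)\le f(y)$ for every feasible $y$ with $\|y-x\|\le R$.*

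*In particular, for $m\ge1$ equations with integer coefficients in $[-\Delta,\Delta]$, where $\Delta\ge1$, and no congruences, the radius $(c_0\sqrt m\,\Delta^3)^m\ln(2\Delta)$ suffices. Here $c_0$ is an absolute constant.*

The second assertion follows from the first, since $N\le(2\Delta+1)^m$ and Hadamard's inequality allows $\delta=(\sqrt m\,\Delta)^m$.

To prove the first assertion we pass to $N$ variables. For $u\in U$, let $a_u\in\mathbf Z^m$ be its first component. For $z\in\mathbf Z^U$ put
$$\hat\Phi(z)=\sum_{u\in U}z(u)\,u,\qquad\hat Az=\sum_{u\in U}z(u)\,a_u.$$

Given $x,y\in J$, choose signs $\varepsilon_v$ with $\varepsilon_v(y(v)-x(v))\ge0$. For $x'\in[x,y]$ define $\pi(x')\in\mathbf Z_+^U$ by
$$\pi(x')(u)=\sum_{v:\ \varepsilon_v\Phi(\chi_v)=u}\varepsilon_v\,(x'(v)-x(v)).$$
Then $\|\pi(x')\|=\|x'-x\|$ and $\hat\Phi(\pi(x'))=\Phi(x')-\Phi(x)$. The *reduction of $f$ from $x$ to $y$* is
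$$h(z)=\min\{f(x')\mid x'\in J\cap[x,y],\ \pi(x')=z\}.$$
It is M-convex by Theorem 2.1. With $X=\pi(y)$, its domain lies in $[0,X]$, and $h(0)=f(x)$, $h(X)=f(y)$.

**Lemma 4.2** *Let $x$ be feasible but not optimal, and let $L$ be the least distance from $x$ to a better feasible point. There are $X\in\mathbf Z_+^U$ with $\|X\|=L$ and $\hat\Phi(X)=0$, and an M-convex function $h$ on a subset of $[0,X]$ containing $0$ and $X$, such that $h(0)=h(X)$ and*
$$h(z)>h(0)\qquad\text{whenever }\hat\Phi(z)=0,\ z\ne0,X.\tag{4.2}$$

(Proof) Let $y$ be a better feasible point at distance $L$, and let $h_0$ be the reduction of $f$ from $x$ to $y$. The choice of $L$ gives $h_0(z)\ge h_0(0)$ for every $z$ in (4.2). Take $h(z)=h_0(z)+z(U)(f(x)-f(y))/L$. ■

The central estimate is the following proposition, which is proved in Section 6.

**Proposition 4.3** *Let $h$ be M-convex on a finite set $H\subseteq\mathbf Z_+^U$ containing $0$. Suppose that $h(z)>h(0)$ whenever $\hat\Phi(z)=0$ and $0<\|z\|\le8\kappa$. Then there is $\eta\in\mathbf R^m$, with $|\langle\eta,a_u\rangle|\le\kappa$ for all $u\in U$, such that every minimizer $z$ of $h$ satisfies*
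$$\|z\|-\langle\eta,\hat Az\rangle\le C\ln\max(\|z\|,3).$$

We also use the elementary inequality
$$c\ln L\le L/2+c\ln c\qquad(c,L>0),\tag{4.3}$$
which follows from $\ln(L/2c)\le L/2c-1$.

(Proof of Theorem 4.1) Necessity is clear. If sufficiency fails, Lemma 4.2 gives $h$ and $X$ with $L=\|X\|>R>8\kappa$.

Minimize $\sum_z\mu_zh(z)$ over the probability vectors $\mu$ on the domain of $h$ that satisfy $\sum_z\mu_z\hat Az=0$. This finite linear program is feasible; let $\mu$ be optimal. By duality there is $\theta\in\mathbf R^m$ such that every $z$ with $\mu_z>0$ minimizes
$$h_\theta(z)=h(z)-\langle\theta,\hat Az\rangle.$$

By (4.2), both $h_\theta$ and $z\mapsto h_\theta(X-z)$ satisfy the hypothesis of Proposition 4.3. Apply the proposition to each and average with the weights $\mu_z$. The linear terms vanish, since $\sum_z\mu_z\hat Az=0=\hat AX$. Hence
$$\sum_z\mu_z\|z\|\le C\ln L,\qquad\sum_z\mu_z\|X-z\|\le C\ln L.$$
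Adding gives $L\le2C\ln L$. By (4.3) we get $L\le4C\ln(2C)=R$, a contradiction. ■

The exponential dependence on $m$ is unavoidable, for reasons already present in integer programming.

**Example 4.1** Suppose that the kernel of $A$ is spanned by a primitive integer vector $g$. Append a zero column to $A$, and let $J$ consist of the points of $[0,g]\times\{0,1\}$ with even component sum. For $b=0$ there are exactly two feasible points, at distance at least $\|g\|$. A linear function separating them shows that any valid radius is at least $\|g\|$.

The equations $x_{i+1}=\Delta x_i$ $(i=1,\dots,m)$, with $\Delta$ an integer, give $\|g\|\ge\Delta^m$.

Alon and Vũ [1] construct invertible $m\times m$ matrices $B$ with entries in $\{0,1\}$ whose inverses have an entry of absolute value $m^{(1/2+o(1))m}$. If this entry is in column $j$, then $A=[B\ \ \chi_j]$ gives $\|g\|\ge m^{(1/2+o(1))m}$. Together with Theorem 4.1, this shows that the best radius for fixed $\Delta$ is $m^{(1/2+o(1))m}$. ■

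**Remark 4.1** Inequalities are covered as well. Introduce nonnegative integer slack variables, and one $\{0,1\}$-variable that makes the sum of the new variables even. The function $f$, extended so as not to depend on them, is M-convex. The same $\delta$ remains valid and $N$ grows by at most $2m+1$. The bound in terms of $m$ and $\Delta$ is unchanged. ■

For disjoint sum constraints the radius can be determined exactly.

**Theorem 4.4** *Let $f:J\to\mathbf R$ be M-convex, and impose the constraints $x(V_i)=k_i$, where $V_1,\dots,V_m$ $(m\ge1)$ are disjoint nonempty subsets of $V$. A feasible point is optimal if no feasible point within distance $4m+2$ is better. If the sets cover $V$, distance $4m$ suffices. For every $m$, both bounds are best possible.*

(Proof) Here $U$ consists of the signed unit vectors of $\mathbf Z^m$, denoted by $i^+$ and $i^-$, and of an element $o$ for the zero vector if the sets do not cover $V$. Take $h$ and $X$ from Lemma 4.2. Then $X(i^+)=X(i^-)$, and it suffices to show that every component of $X$ is at most $2$.

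Fix $i$ and transform $h$ as follows. Reverse the signs of all coordinates $j^-$. For each $j\ne i$, aggregate $j^+$ with $j^-$ and fix the resulting coordinate at zero. If $o$ is present, convolve with the zero function on $2\mathbf Z\chi_o$, as in [12], and fix that coordinate at zero.

The result is an M-convex function $g$ of two variables with finite domain. A point $z$ in the domain of $h$ with $\hat Az=0$ has $z(o)$ even, so
$$g(k,-k)=\min\{h(z)\mid\hat Az=0,\ z(i^+)=k\}.$$
Put $c=X(i^+)$. By (4.2), $g(0,0)=g(c,-c)<g(k,-k)$ for all $k\ne0,c$. If $c\ge3$, then for small $\varepsilon>0$ the function $g(k,k')-\varepsilon k$ contradicts Theorem 2.2 at the origin. Thus $c\le2$.

Next, aggregate all the pairs in the same way and fix them at zero, keeping the coordinate $o$. This shows that
$$k\mapsto\min\{h(z)\mid\hat Az=0,\ z(o)=k\}$$
is M-convex. It is therefore finite and convex on $\{0,2,\dots,X(o)\}$, with value $h(0)$ at both ends. By (4.2) there is no interior point, so $X(o)\le2$.

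For sharpness, list the following $2m$ vectors of $\mathbf Z^m$: one copy of $2\chi_1$, two copies of each $\chi_{i+1}-\chi_i$ $(1\le i<m)$, and one copy of $-2\chi_m$. Their sum is zero, and no nonempty proper sublist has sum zero.

Give the $j$th vector two variables of its own, and assign them to the sets $V_i$ so that the vector equals $Ad_j$, where $d_j$ has entries $\pm1$ on these two variables and zero elsewhere. The direct sum $J$ of the sets $\{0,d_j\}$ is a constant-parity jump system. Its only points with $Ax=0$ are $0$ and $\sum_jd_j$, at distance $4m$. A linear function separating them proves sharpness in the covering case.

For the other case, replace $2\chi_1$ by two copies of $\chi_1$, each having its second variable outside all the $V_i$. The distance becomes $4m+2$. ■

The same bounds apply to a laminar family of $m$ sets, since subtracting from each set its maximal proper subsets in the family gives an equivalent disjoint system.

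Proposition 4.3 also yields proximity. For finite $J$, let $\bar f$ be the convex envelope of $f$ on $\operatorname{conv}J$.

**Theorem 4.5** *Suppose that $J$ is finite and (4.1) is feasible. Let $\bar x$ be a vertex of the set of minimizers of $\bar f$ subject to $Ax=b$. Then (4.1) has an optimal solution $y$ with $\|y-\bar x\|\le R$.*

(Proof) By linear programming duality there is $\theta$ for which this set of minimizers is $\operatorname{conv}J^*\cap\{Ax=b\}$, where $J^*$ is the set of minimizers of $f_\theta(x)=f(x)-\langle\theta,Ax\rangle$.

We first find $x\in J^*$ with $\|x-\bar x\|\le4N$. The smallest face of $\operatorname{conv}J^*$ containing $\bar x$ has dimension at most $\operatorname{rank}A\le N$. The points of $J^*$ on this face form a constant-parity jump system $J'$. By the exchange axiom, the direction space of the face is spanned by vectors with at most two nonzero entries. Thus at most $2N$ coordinates vary on $J'$.

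Express $\bar x$ as a convex combination of points of $J'$ with the least mean squared Euclidean norm. Suppose that two of the points used differ by at least $3$ in some coordinate. An exchange starting at that coordinate preserves their sum and strictly reduces their Euclidean distance, and so improves the combination. Hence any point $x$ that is used differs from $\bar x$ by at most $2$ in each coordinate, and $\|x-\bar x\|\le4N$.

Let $y$ be an optimal solution nearest to $x$, and put $L=\|x-y\|$. We may assume $L\ge3$. Let $h$ be the reduction of $f_\theta$ from $y$ to $x$. It satisfies the hypothesis of Proposition 4.3, because every other feasible point of $[y,x]$ is nearer to $x$ than $y$ is. The point $X$ minimizes $h$, and $\hat AX=A(x-\bar x)$. Therefore $L\le C\ln L+4N\kappa$. By (4.3),
$$\|y-\bar x\|\le L+4N\le2C\ln C+8N\kappa+4N\le R.\qquad■$$

**Remark 4.2** Theorem 4.5 includes minimum-cost matroid bases, the setting of the question in [6]. For congruences alone ($m=0$), Theorems 4.1 and 4.5 give the radius $O(q|\Gamma|^2\log(2|\Gamma|))$. On matroids with linear costs, the proximity bound of $|\Gamma|-1$ exchanges in [11] is stronger. ■

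## 5 Algorithms

An ℓ₁-ball of radius $r$ around an integer point contains at most $(2|V|+1)^r$ integer points. For fixed $m$, $\Delta$ and $\Gamma$, Theorem 4.1 therefore lets us certify that a feasible point is optimal, or improve it, with polynomially many evaluations of $f$. Under the constraints of Theorem 4.4, at most $(2|V|+1)^{4m+2}$ evaluations are needed.

If $f$ is integer-valued and the optimal value $f^*$ is finite, repeated improvement from a feasible point $x_0$ stops after at most $f(x_0)-f^*$ rounds.

If $J$ is finite and a vertex optimum $\bar x$ of the relaxation is given, no initial feasible point is required. By Theorem 4.5, searching the ball of radius $2R$ around an integer point nearest to $\bar x$ finds an optimal solution or proves infeasibility.

## 6 Proofs

It remains to prove Proposition 4.3.

We first make $h$ finite everywhere on $D$ by a penalty convolution, a device also used in [12]. Note that $H\subseteq D$, since $0\in H$. For $K>\max_Hh-\min_Hh$ put
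$$F(z)=\min\{h(z')+K\|z-z'\|\mid z'\in H\}\qquad(z\in D).$$
By Theorem 2.1, $F$ is M-convex. It agrees with $h$ on $H$ and exceeds $\max_Hh$ elsewhere. Hence every minimizer of $h$ is stable for $F$, and
$$F(z)>F(0)\qquad\text{if }z\in D,\ \hat\Phi(z)=0,\ 0<\|z\|\le8\kappa.\tag{6.1}$$
We use the notation (3.1) for this function $F$.

### 6.1 Choice of the multiplier

**Lemma 6.1** *There is $\eta\in\mathbf R^m$ such that the vector $\psi\in\mathbf R^U$ given by $\psi(u)=1-\langle\eta,a_u\rangle$ has the following properties. First, $\psi(u)\le\kappa$ for all $u\in U$. Second, for all doubled steps $e,e'$ and all $t>0$,*
$$t\,\langle\psi,e+e'\rangle>64\kappa\quad\Longrightarrow\quad\sigma_e(t)+\sigma_{e'}(t)>0.\tag{6.2}$$

(Proof) For each pair $i=(e,e')$ of doubled steps, possibly equal, put $g_i=e+e'$ and
$$\rho_i=\sup\bigl(\{8\}\cup\{t\ge0\mid\sigma_e(t)+\sigma_{e'}(t)\le0\}\bigr)\in[8,+\infty].$$
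We claim that the system
$$\langle\eta,\hat Ag_i\rangle\ge8-64\kappa/\rho_i\qquad\text{(for all $i$)}\tag{6.3}$$
has a solution, where $1/\infty=0$. Since $g_i(U)=8$, the system says that $\langle\psi,g_i\rangle\le64\kappa/\rho_i$. This implies (6.2), and for $g_i=8\chi_u$ it gives $\psi(u)\le\kappa$.

Suppose that (6.3) has no solution. By Farkas' lemma, some $\lambda\ge0$ satisfies
$$\sum_i\lambda_i\hat Ag_i=0,\qquad64\kappa\sum_i\lambda_i/\rho_i<8\sum_i\lambda_i.\tag{6.4}$$
We may take $\lambda$ on an extreme ray of the cone $\{\lambda\ge0\mid\sum_i\lambda_i\hat Ag_i=0\}$. Its support then indexes a minimal dependent family of at most $m+1$ of the vectors $\hat Ag_i/2$.

Each of these vectors is a sum of four signed columns of $A$. By multilinearity, the minors formed from them are at most $4^m\delta$ in absolute value. Cramer's rule thus scales $\lambda$ to an integer vector with entries at most $4^m\delta$. After a further multiplication by $q$, and by (6.4), we have
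$$\sum_i\lambda_i\le\kappa,\qquad\hat\Phi\Bigl(\sum_i\lambda_ig_i\Bigr)=0,\qquad\sum_i\lambda_i/\rho_i<\frac18.$$

Number the support of $\lambda$ as $1,\dots,k$ so that $\rho_1\le\dots\le\rho_k$. Put $z_0=0$ and $z_j=\sum_{i\le j}\lambda_ig_i$. Then $8\le\|z_j\|<\rho_j$ for $j\ge1$. This is clear if $\rho_j=\infty$, and otherwise
$$\|z_j\|=8\sum_{i\le j}\lambda_i\le8\rho_j\sum_{i\le j}\lambda_i/\rho_i<\rho_j.$$

Let $(e,e')$ be the $j$th pair. By the definition of $\rho_j$ and the monotonicity of $\sigma_e$ and $\sigma_{e'}$,
$$\sigma_e(\|z_j\|)+\sigma_{e'}(\|z_j\|)\le0.$$
We pass from $z_{j-1}$ to $z_j$ by $\lambda_j$ steps $e$ and $\lambda_j$ steps $e'$. All of them start at nonnegative points of size at most $\|z_j\|$, so $F(z_j)\le F(z_{j-1})$.

It follows that $F(z_k)\le F(0)$, while $\hat\Phi(z_k)=0$ and $0<\|z_k\|\le8\kappa$. This contradicts (6.1). ■

Fix $\eta$ and $\psi$ as in the lemma. Since $U=-U$, the bound $\psi\le\kappa$ gives $|\langle\eta,a_u\rangle|\le\kappa$ for all $u$. To finish the proof, it is enough to show that every stable $z$ satisfies
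$$\langle\psi,z\rangle\le C\ln\max(\|z\|,3).\tag{6.5}$$

### 6.2 Estimate at one threshold

For a real number $s>0$ put
$$P_s=\{u\in U\mid\psi(u)>s\},\qquad Q_s=\{u\in U\mid\psi(u)<-s\}.$$

**Lemma 6.2** *If $z$ is stable and $s>0$ differs from all $|\psi(u)|$, then*
$$z(P_s)-z(Q_s)\le4N^2+\sum_{u\in U}\frac{32N\kappa}{\bigl||\psi(u)|-s\bigr|}.$$

(Proof) Write $P=P_s$, $Q=Q_s$ and $W=U\setminus(P\cup Q)$. Define
$$\gamma_u=\psi(u)-s\quad(u\in P),\qquad\gamma_u=\psi(u)+s\quad(u\in W).$$
In both cases $\gamma_u\ge\bigl||\psi(u)|-s\bigr|>0$.

For $e=e_{uv}$ with $u,v\in P\cup W$, put
$$\beta_e=2(\gamma_u+\gamma_v),\qquad t_e=64\kappa/\beta_e.$$
We say that $e$ has type $PP$, $PW$ or $WW$ according to the sets containing $u$ and $v$. In these three cases $\langle\psi,e\rangle$ equals $\beta_e+4s$, $\beta_e$ and $\beta_e-4s$, respectively.

Claim 1: There is $c>0$ such that
$$\sigma_e(t_e)>c\ \ \text{(type $PP$)},\qquad\sigma_e(t_e)>0\ \ \text{(type $PW$)},\qquad\sigma_e(t_e)>-c\ \ \text{(type $WW$)}.$$

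For types $PP$ and $PW$, applying (6.2) with $e'=e$ and $t=t_e$ gives $\sigma_e(t_e)>0$. Now let $e$ have type $PP$ and $e'$ type $WW$. Then
$$\langle\psi,e+e'\rangle=\beta_e+\beta_{e'}>\max(\beta_e,\beta_{e'}).$$
So (6.2) applies with $t=\min(t_e,t_{e'})$, and monotonicity gives $\sigma_e(t_e)+\sigma_{e'}(t_{e'})>0$. Thus each number $\sigma_e(t_e)$ of type $PP$ exceeds both $0$ and each number $-\sigma_{e'}(t_{e'})$ of type $WW$. Any $c$ strictly between these two finite collections proves Claim 1.

Consider the M-convex function
$$F'(w)=F(w)+\frac c4\bigl(w(W)-w(P)\bigr),$$
and let $\sigma'_e$ be the quantity (3.1) for $F'$. The added linear term changes the cost of a step by $-c$, $0$ or $c$, according to its type. By Claim 1, $\sigma'_e(t_e)>0$ for every doubled step $e$ supported in $P\cup W$.

Put $\tau_u=8\kappa/\gamma_u$. Then $t_{e_{uv}}=32\kappa/(\gamma_u+\gamma_v)\le\tau_u+\tau_v$. Theorem 3.4 therefore shows that every point $y$ that is stable for $F'$ and supported in $P\cup W$ satisfies
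$$\|y\|\le4N^2+\sum_{u\in P\cup W}\frac{32N\kappa}{\gamma_u}.\tag{6.6}$$

Claim 2: Some such $y$ satisfies $y(P)\ge z(P)-z(Q)$.

By Lemma 3.1 (2), there is a point $z'$, stable for $F$ and vanishing on $Q$, with $z'(P)\ge z(P)-z(Q)$. Among the minimizers of $F'$ on $D\cap[0,z']$, choose $y$ with $y(P)$ largest. It is stable for $F'$ and supported in $P\cup W$.

Suppose that $y(v)<z'(v)$ for some $v\in P$. Since $y\le z'$, (M-EXC) gives $u\in P\cup W$ such that $d=\chi_v+\chi_u$ satisfies $y+d\le z'$ and
$$F(y+d)-F(y)\le F(z')-F(z'-d)\le0.$$
As $v\in P$, we have $d(W)-d(P)\le0$, and hence $F'(y+d)\le F'(y)$. This contradicts the choice of $y$. So $y(P)=z'(P)$, which proves Claim 2.

The lemma follows from Claim 2 and (6.6). ■

### 6.3 Integration over the thresholds

Let $z$ be stable, with $L=\|z\|>0$, and put $B=32N\kappa$. Since $P_s=\emptyset$ for $s\ge\kappa$,
$$\langle\psi,z\rangle=\int_0^\infty\bigl(z(P_s)-z(Q_s)\bigr)\,ds\le\int_0^\kappa\bigl(z(P_s)-z(Q_s)\bigr)\,ds.$$
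The integrand is at most $L$. By Lemma 6.2, for all but finitely many $s$ it is therefore at most
$$4N^2+\sum_{u\in U}\min\Bigl(L,\ \frac{B}{\bigl||\psi(u)|-s\bigr|}\Bigr).$$

The integral of each summand over $[0,\kappa]$ is at most
$$2\int_0^\kappa\min(L,B/t)\,dt\le2B\bigl(1+\ln^+(\kappa L/B)\bigr),$$
where $\ln^+=\max(\ln,0)$. Since $2BN=C$, $4N^2\kappa=C/16$ and $\kappa/B\le1/32$, we obtain
$$\langle\psi,z\rangle\le C\Bigl(\frac{17}{16}+\ln^+\frac L{32}\Bigr)\le C\ln\max(L,3),$$
where the last step uses $17/16<\ln3$. This is (6.5), and Proposition 4.3 follows. ■
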